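# Taming Stochastic Gradient Descent at Infinity: Almost Sure Limits and Escape Laws without Coercivity or Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

The losses of ReLU networks and low-rank models need not attain their infimum, so the iterates of stochastic gradient descent (SGD) may leave every bounded set. We determine how tamed SGD behaves in this situation. For every locally Lipschitz semialgebraic objective that is bounded below, we show that, with probability 1, the iterates either converge to a single critical point or go to infinity *with a limiting direction*. In the second case, the loss and the norm of the iterates obey exact power laws with a rational exponent. The result allows heavy-ball momentum and uses the same step-size exponents as the coercive, smooth theory. It is a stochastic, discrete-time, nonsmooth form of Thom's gradient conjecture at infinity.

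## 1 Introduction

**Background.** Training a model amounts to solving

$$\min_{x\in\mathbb R^d} f(x) \tag{Opt}$$

from noisy gradients. When these gradients grow superlinearly, SGD can blow up. A remedy from the numerical analysis of stochastic differential equations is *taming* [13], which shrinks the step wherever the iterate is large.

Apidopoulos, Lytras & Mertikopoulos [1] studied SGD with the tamed step-size $\gamma_t/(1+\lambda_t r(x_t))$, where $\gamma_t\propto t^{-p}$, $\lambda_t\propto t^{-q}$, and $r$ is a scale function. For $(1+q)/2<p\le1$, they proved almost sure convergence to the critical set, provided that $f$ is $C^2$, $(L_0,L_1)$-smooth and gradient coercive. They left open the use of momentum and the existence of trajectory-wide rates.

**The role of coercivity and related work.** These assumptions exclude some of the problems that motivate taming. For the scalar factorization $f(u,v)=(uv-1)^2$, the gradient vanishes on an unbounded curve along which the Hessian is unbounded, so both gradient coercivity and $(L_0,L_1)$-smoothness fail. Moreover, one cannot hope to prove boundedness by other means. In tensor approximation [9], matrix completion [22] and neural network regression [21], approaching the infimum can force the parameters to diverge.

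The convergence theory of SGD says little about such runs. Bertsekas & Tsitsiklis [2] allow unbounded iterates, but they require a globally Lipschitz gradient and only control $f(x_t)$ and $\nabla f(x_t)$. Results on convergence to a point [10, 24], and the nonsmooth theory [5, 7, 8, 17], assume bounded iterates.

**Our contributions.** We address the following question:

*If nothing keeps the iterates of SGD bounded, does the trajectory still have a limit?*

For semialgebraic objectives, we show that it does, once points at infinity are allowed: the sequence $x_t/\sqrt{1+\|x_t\|^2}$ converges almost surely (Theorem 1). We also obtain rates along the whole trajectory, which are exact for escaping runs.

The closest earlier result is due to Grandjean [11]. He proved that unbounded trajectories of the gradient *flow* of a $C^2$ semialgebraic function have a limiting direction, by adapting the proof of Thom's gradient conjecture by Kurdyka, Mostowski & Parusiński [16]. That argument does not apply to SGD. An escaping iterate follows a valley that may have kinks and may be narrower than a single step, so the gradient at the iterate says almost nothing about its motion. We work instead with velocities averaged over many steps, and show that these satisfy the identities on which the argument of [16] rests.

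## 2 Problem setup and preliminaries

We write $R(x)=\sqrt{1+\|x\|^2}$ and $V(x)=1+f(x)-\inf f$. The notation $a\sim b$ means $a/b\to1$, and $a\asymp b$ means that $a/b$ stays between two positive constants.

**2.1. Assumptions on the objective.** First-order information is described by a set-valued map $D$.

**Assumption 1.** The function $f$ is locally Lipschitz, semialgebraic and bounded below. The map $D:\mathbb R^d\rightrightarrows\mathbb R^d$ is semialgebraic and locally bounded, with closed graph and nonempty convex values. There is a finite semialgebraic $C^1$ stratification of $\mathbb R^d$ such that, on each stratum $S$, $f|_S$ is $C^1$ and

$$\langle g,\xi\rangle=d(f|_S)(x)\,\xi\qquad\text{for all }x\in S,\ g\in D(x),\ \xi\in T_xS. \tag{1}$$

The conditions on $D$ hold for the gradient, for the Clarke subdifferential [4], and for the convexified conservative field computed by backpropagation [5].

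**2.2. Assumptions on the oracle.** At time $t$, the oracle returns $\hat g_t=g_t+Z_t$. Here $g_t\in D(x_t)$ is measurable with respect to the history $\mathcal F_t$, and $\mathbb E[Z_t\mid\mathcal F_t]=0$.

**Assumption 2.** For some $m\ge0$ and constants $C,C_k$, we have

$$\sup_{g\in D(x)}\|g\|^2\le CV(x)R(x)^m,\qquad \mathbb E\big[\|Z_t\|^k\mid\mathcal F_t\big]\le C_k\big(V(x_t)R(x_t)^m\big)^{k/2}\quad\text{for all }k\ge2.$$

**2.3. Discussion on the assumptions.** The first bound always holds for some $m$, because $D$ is semialgebraic. The second covers minibatch noise and sub-Gaussian noise of polynomial growth.

For ReLU networks of depth $L$ with square loss, any $m\ge2L-2$ works. For phase retrieval and matrix factorization or completion, any $m\ge2$ works. In particular, the scale functions $1+\|x\|^{2L-1}$ and $1+\|x\|^3$ proposed in [1] are covered, with no regularizer.

## 3 Tamed SGD and its limits

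**3.1. The method.** Given $\mu\in[0,1)$ and $x_0=x_1$, consider

$$x_{t+1}=x_t+\mu(x_t-x_{t-1})-(1-\mu)\beta_t\hat g_t, \tag{TSGD}$$

where $\beta_t$ is $\mathcal F_t$-measurable and, with deterministic constants,

$$\beta_t\asymp\frac{t^{-p}}{1+t^{-q}R(x_t)^m}. \tag{2}$$

The scheme of [1] is the case $\mu=0$, $\beta_t=\gamma_t/(1+\lambda_tr(x_t))$, with $1+r\asymp R^m$. We write $\tau_t=\sum_{u<t}\beta_u$ for the elapsed time.

**3.2. Analysis and results.** Our main result is the following.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and that (TSGD) is run with $q\ge0$ and $(1+q)/2<p\le1$. Then, with probability 1, $f(x_t)$ converges to a finite limit $f_\infty$, and one of the following occurs.*

*(a) **Convergence.** The iterates converge to a point $x_\infty$ with $0\in D(x_\infty)$, and $f(x_t)-f_\infty=o(t^{p-1})$. If $p<1$, then $\|x_t-x_\infty\|=O(t^{-\alpha})$ for some $\alpha>0$.*

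*(b) **Escape in a fixed direction.** We have $\|x_t\|\to\infty$, and $x_t/\|x_t\|$ converges. There are a rational $\ell>0$ and a real $A>0$ such that*

$$f(x_t)-f_\infty\sim A\|x_t\|^{-\ell},\qquad \|x_t\|^{\ell+2}\sim\ell(\ell+2)A\,\tau_t. \tag{3}$$

*If $p<1$, then $\|x_t\|\asymp t^\alpha$ with $\alpha=\min\big\{\frac{1-p}{\ell+2},\frac{1-p+q}{\ell+2+m}\big\}$.*

*The limits, constants and exponents may depend on the sample path.*

*Remark 1.* The only critical point of $f(u,v)=(uv-1)^2+v^2$ is a saddle at the origin. Every run that does not converge to it therefore falls under (b), almost surely.

*Remark 2.* For $q=0$, the condition $p>1/2$ cannot be relaxed. With $f=0$, $d=1$, $m=0$ and Gaussian noise, SGD with $p\le1/2$ oscillates between $-\infty$ and $+\infty$.

On ReLU networks, (2) can hold with no taming at all.

**Corollary 1.** *Consider plain minibatch SGD with step-size $\gamma t^{-p}$ on a ReLU network of depth $L$, with biases, square loss and a finite data set. If $L/(L+1)<p\le1$ and $\gamma$ is small enough (depending on the problem and on $x_1$), then the alternative of Theorem 1 holds, with $\alpha=(1-p)/(\ell+2)$ in (b).*

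We prove Theorem 1 in Appendices D and E and sketch the argument here. We first show that the loss converges, and cut the trajectory into short legs. We then place the average velocities of these legs in a semialgebraic set that obeys an asymptotic chain rule. It follows that slow motion is possible only where $f-f_\infty\asymp\|x\|^{-\ell}$, for one of finitely many rationals $\ell$. There, the quantity $(f-f_\infty)\|x\|^\ell$ decreases up to summable errors, and its decrease controls the angular motion.

## 4 An energy inequality at all scales

In the last step above, radial motion accounts for almost all of the decrease of $f$, and the angular motion appears only in the remainder. We therefore need the energy inequality of the gradient flow with its sharp constant, uniformly over $\mathbb R^d$.

Consider points $x_0,\dots,x_k$, steps $\beta_i>0$ and vectors $g_i\in D(x_i)$. We call this sequence **$\eta$-admissible** if, for all $i$ and all $s<t$,

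$$\beta_i\|g_i\|^2\le\eta,\qquad|f(x_{i+1})-f(x_i)|\le\eta,\qquad\Big\|x_t-x_s+\sum_{i=s}^{t-1}\beta_ig_i\Big\|^2\le\eta\sum_{i=s}^{t-1}\beta_i.$$

Let $\tau=\sum_i\beta_i$ be its duration and let $\beta_{\min}=\min_i\beta_i$.

**Theorem 2.** *Suppose that Assumption 1 holds. For each $\varepsilon\in(0,1/2]$ there is $N$ such that, for all $\eta>0$ and $\kappa\in(0,1/2]$, every $\eta$-admissible sequence satisfies*

$$f(x_k)-f(x_0)+(1-\kappa)\frac{\|x_k-x_0\|^2}{\tau}\le\kappa^{-N}\eta\,(\tau/\beta_{\min})^\varepsilon.$$

The idea is to stratify the graph of $f$. Over short times, the vector (displacement, elapsed time) is nearly normal to a stratum, while the vector (displacement, change of $f$) is usually nearly tangent to it. Their orthogonality is the energy identity. The proof is in Appendix C.

## 5 Concluding remarks

On semialgebraic problems, tamed SGD has a limit whether or not its iterates stay bounded, and (3) relates the decay of the loss to the growth of the parameters. This gives trajectory-wide rates and covers heavy-ball momentum. It does not cover Adam, and we make no claim about saddle avoidance. Losses built from exponentials, such as cross-entropy, also remain open, because the stratifications that we use need not exist for them [19].

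# A Further related work

Diverging weights are well studied for homogeneous classifiers that separate their data. In that setting, Ji & Telgarsky [14] prove directional convergence of the flow, and Schechtman & Schreuder [23] describe the limit directions of SGD. Cai, Lai & Li [6] prove convergence of the subgradient method on specific non-coercive recovery problems.

Lipschitz stratifications were brought into the analysis of subgradient methods by Lai & Song [17], and Chzhen & Schechtman [7] used them to derive rates. Both works concern deterministic iterates in a compact set.

The dyadic argument in Lemma B.3 is that of Young [25]. In Appendix E, the finite set of exponents and the control function $(f-f_\infty)\|x\|^\ell$ come from [11, 16], and the proof of the Łojasiewicz inequality follows [15].

# B Auxiliary lemmas and results

We use standard facts of semialgebraic geometry [3]: quantifier elimination, uniform finiteness, curve selection, semialgebraic choice and Puiseux expansions. Constants $C$ may change from line to line.

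**B.1. Lipschitz stratifications.** We rely on one deep result.

**Fact.** *Let $(X_w)$ be a semialgebraic family of compact subsets of a fixed ball of $\mathbb R^n$. There are a constant $C$ and semialgebraic families of compact sets $\emptyset=X_w^{-1}\subset X_w^0\subset\dots\subset X_w^n=X_w$ such that each $X_w^j\setminus X_w^{j-1}$ is empty or a $j$-dimensional $C^1$ manifold, and the following holds. For $z$ in this manifold, let $T_z$ be the tangent space and put $\mathrm d(z)=\min\{1,\operatorname{dist}(z,X_w^{j-1})\}$. Then each unit vector of $T_z$ is the value at $z$ of a $C/\mathrm d(z)$-Lipschitz vector field on $\mathbb R^n$ that is tangent to all these manifolds.*

Stratifications that satisfy Mostowski's inequalities [18] uniformly in $w$ exist by [12, Thm. 1.3.5]; see also [19, Thm. 2.6]. By [20, Prop. 1.5], these inequalities let one extend tangent Lipschitz fields to higher strata, losing a factor that depends only on their constants and on $n$. We extend the field that has the given value at $z$ and vanishes on $X_w^{j-1}$, and then apply Kirszbraun's theorem.

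The flow of such a field preserves every $X_w^j$, by induction on $j$ and uniqueness for ODEs. We write $P_z$ for the orthogonal projection onto $T_z$.

A *window* is a tuple $w=(x_\circ,c_\circ,\Lambda,\delta)$ with $\Lambda,\delta>0$. Put

$$f_w(x)=\frac{f(x_\circ+\Lambda x)-c_\circ}{\delta},\qquad D_w(x)=\frac\Lambda\delta D(x_\circ+\Lambda x).$$

An $\eta$-admissible sequence becomes $\eta/\delta$-admissible for $(f_w,D_w)$ when $x$ is replaced by $(x-x_\circ)/\Lambda$ and the steps are multiplied by $\delta/\Lambda^2$.

**Lemma B.1.** *There is a family $X_w\subset\mathbb R^n$, indexed by windows and containing the ball of radius 20 of $\mathbb R^{d+1}\times\{0\}$, with the following property. Let a $K$-Lipschitz field be tangent to its strata, and let $(\xi,\zeta)\in\mathbb R^d\times\mathbb R$ be its first $d+1$ components. Then*

$$|\langle\xi(x,c),g\rangle-\zeta(x,c)|\le2K|f_w(x)-c| \tag{B.1}$$

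*whenever $\|x\|,|c|,|f_w(x)|\le5$ and $g\in D_w(x)$.*

*Proof.* Let $1/\iota=1+\sup\{\|g\|:g\in D_w(x),\|x\|\le5\}$, and let $B$ be the closed ball of radius 20 in $\mathbb R^{d+2}$. Let $S^k$ be the rescaled union of the strata of dimension at most $k$ in Assumption 1. Let $A_1,\dots,A_{d+2}$ be the intersections with $B$ of the hyperplane $\mathbb R^{d+1}\times\{0\}$ and of the graphs

$$\{(x,c,\iota(f_w(x)-c)):x\in S^k,\ c\in\mathbb R\},\qquad0\le k\le d.$$

These sets are compact and nowhere dense. Take closed unit balls $B_i$ in mutually orthogonal spaces of dimension $(d+3)i$, and set

$$X_w=(B\times\{0\})\cup\bigcup_i(A_i\times B_i).$$

The points where $X_w$ has local dimension in $[(d+3)i,(d+3)(i+1))$ have closure $A_i\times B_i$ if $i\ge1$, and $B\times\{0\}$ if $i=0$. Hence every homeomorphism of $X_w$ preserves each $A_i\times\{0\}$. This applies to the flow of our field.

Its $(d+2)$-nd component therefore vanishes at $(x,c,0)$. At $\hat y=(x,c,\iota(f_w(x)-c))$, it equals $\iota(\langle\xi(\hat y),g\rangle-\zeta(\hat y))$, by (1). The Lipschitz bound gives $|\langle\xi(\hat y),g\rangle-\zeta(\hat y)|\le K|f_w(x)-c|$. Replacing $\hat y$ by $(x,c,0)$ costs at most $K\iota(1+\|g\|)|f_w(x)-c|\le K|f_w(x)-c|$. ∎

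We fix this family and its stratifications from now on.

**Lemma B.2.** *There are $M$ and $C$, independent of $w$, with the following property. If $z\in X_w^j\setminus X_w^{j-1}$ and $z_0,\dots,z_M\in X_w^j$ lie within distance $r$ of $z$, then for some $i\ne i'$,*

$$\operatorname{dist}(z_i-z_{i'},T_z)\le\frac{Cr}{\mathrm d(z)}\|z_i-z_{i'}\|.$$

*Proof.* Let $M$ bound the size of every finite intersection of a set $X_w^j$ with an affine subspace. We may assume that $r/\mathrm d(z)$ is small, since the claim is otherwise trivial.

Extend an orthonormal basis of $T_z$ to tangent fields as in the Fact. For $u\in T_z$, let $\Phi(u,\cdot)$ be the composition of their flows, with times given by the coordinates of $u$. Write $\Phi(u,y)=y+u+E(u,y)$, so that $E(0,y)=0$. The fields are $C/\mathrm d(z)$-Lipschitz and stay within $Cr/\mathrm d(z)$ of the basis vectors. By Grönwall's lemma, on the set $\|u\|\le4r$, $\|y-z\|\le r$, the map $E$ is $\vartheta$-Lipschitz in each variable, with $\vartheta=Cr/\mathrm d(z)\le1/2$.

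Fix $b\in T_z$ with $\|b\|\le r$. The map $u\mapsto b-P_z(z_i-z)-P_zE(u,z_i)$ is a contraction of the ball of radius $4r$. Its fixed point $u_i$ gives a point $\Phi(u_i,z_i)\in X_w^j$ in the affine space $z+b+T_z^\perp$.

If these $M+1$ points were distinct for every $b$, all these intersections would be infinite, which forces $\dim X_w^j>j$. So two of them coincide for some $b$. The corresponding differences satisfy $\|\Delta z+\Delta u\|\le\vartheta(\|\Delta z\|+\|\Delta u\|)$. Hence $\|\Delta u\|\le3\|\Delta z\|$ and $\operatorname{dist}(\Delta z,T_z)\le4\vartheta\|\Delta z\|$. ∎

**B.2. Line integrals.** Given an admissible sequence, let $x(u)$ and $F(u)$ interpolate its points and their objective values linearly, with step $i$ taking time $\beta_i$. Put $y(u)=(x(u),F(u))$ and

$$\Psi_\kappa(s,t)=F(t)-F(s)+(1-\kappa)\frac{\|x(t)-x(s)\|^2}{t-s}.$$

This is subadditive over adjacent intervals, and proportional to $t-s$ within a step. Splitting an interval into at most three pieces gives, for $Q\ge0$,

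$$\Psi_\kappa(s,t)\le Q(t-s)^\varepsilon\text{ at grid times}\ \Longrightarrow\ \Psi_\kappa(s,t)\le3Q(t-s)^\varepsilon\text{ at all times}. \tag{B.2}$$

**Lemma B.3.** *Consider an $\eta$-admissible sequence for $(f_w,D_w)$, of duration at most 1, with $\|x\|,|F|\le5$. Let $h=t-s>0$ and $\omega\ge\max\{\eta,h,F(s)-F(t)\}$. Suppose that*

$$\Psi_{1/2}(u,u')\le\omega\,((u'-u)/h)^\varepsilon\qquad\text{for }s\le u<u'\le t.$$

*Then $\nu=(x(t)-x(s),h)$ satisfies, for every $z\in X_w$,*

$$\|P_z\nu\|\le\frac C{\mathrm d(z)}\Big(\|y(s)-z\|\,\|\nu\|+h\omega+\sqrt{\eta h}\Big).$$

*Proof.* Extend a unit vector $e\in T_z$ to a tangent field. Its Lipschitz constant and its norm on $X_w$ are at most $K=C/\mathrm d(z)$. Freeze $c=F(s)$ and write $\xi(x)=\xi(x,c)$. The hypotheses give $|F(u)-c|\le2\omega$ and $\|x(u)-x(s)\|^2\le6h\omega$ on $[s,t]$.

Let $g(u)=g_i$ during step $i$, and let $W(u)=x(u)+\int_0^ug$. By admissibility, $\|W(u')-W(u)\|^2\le3\eta|u'-u|$. We evaluate the three terms of

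$$\int_s^t\langle\xi(x),dx\rangle+\int_s^t\langle\xi(x),g\rangle\,du=\int_s^t\langle\xi(x),dW\rangle.$$

Divide $[s,t]$ into $2^k$ equal intervals, and let $S_k$ be the sum of the squared increments of $x$. When we sum the hypothesis over these intervals, the increments of $F$ telescope, and we get $S_k\le4h\omega2^{-k\varepsilon}$.

The left Riemann sums at levels $k-1$ and $k$ differ by at most $KS_k$ for the first integral, and by at most $K\sqrt{3\eta hS_k}$ for the last. Summing over $k$, the first integral is $\langle\xi(x(s)),x(t)-x(s)\rangle+O(Kh\omega)$, and the last is $O(K\sqrt{\eta h}+Kh\omega)$.

During step $i$ we have $\|x(u)-x_i\|\le2\sqrt{\eta\beta_i}$, so $\|x(u)-x_i\|\,\|g_i\|\le2\eta$. Applying (B.1) at $x_i$ gives

$$\langle\xi(x(u)),g_i\rangle=\zeta(x_i,c)+O(K\omega)=\zeta(y(s))+O(K\omega+K\sqrt\eta).$$

Altogether, $\langle(\xi,\zeta)(y(s)),\nu\rangle=O(Kh\omega+K\sqrt{\eta h})$. The field at $y(s)$ differs from $e$ by at most $K\|y(s)-z\|$, and the claim follows. ∎

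# C Proof of the energy inequality

It suffices to prove Theorem 2 for small $\kappa$: the general case follows by applying that result to a fixed power of $\kappa$. Suppose that the inequality fails for a large $N$, to be chosen below.

**Step 1: Normalization.** Choose grid times $s<t$ that maximize $\Psi_\kappa(s,t)/(t-s)^\varepsilon$. Then $\Psi_\kappa(s,t)>\kappa^{-N}\eta$. Pass to the window centered at $y(s)$ with

$$\delta=\Psi_\kappa(s,t)+\frac{\|x(t)-x(s)\|^2}{t-s},\qquad\Lambda^2=\delta(t-s).$$

We obtain an $\eta$-admissible sequence on $[0,1]$, now with $\eta<\kappa^N$, such that

$$y(0)=0,\qquad\|x(1)\|\le1,\qquad F(1)+\|x(1)\|^2\ge\kappa.$$

By maximality and (B.2), $\Psi_{1/2}(s,t)\le3(t-s)^\varepsilon$ on all subintervals. Consequently $-4\le F\le3$ and $\|x(t)-x(s)\|^2\le20(t-s)$. Define

$$\psi(t)=F(t)+2\langle x(1),x(t)\rangle-\big(\|x(1)\|^2+\kappa/2\big)t,\qquad E=\{s:\psi(t)\ge\psi(s)\text{ for all }t\in[s,1]\}.$$

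Since $\psi(0)=0$ and $\psi(1)\ge\kappa/2$, taking last passage times shows that $\psi(E)\supset[0,\kappa/2]$.

For $s\in E$ and $t=s+h\le1$, the increments of $y$ and $\psi$ are at most $Ch^\varepsilon$ in norm. Indeed, the upper bound for $F$ comes from $\Psi_{1/2}$, and the lower bound from the definition of $E$. Hence Lemma B.3 applies on $[s,t]$ with $\omega=Ch^\varepsilon$, provided that $h\ge\eta$.

**Step 2: Scales.** Define exponents by $\varepsilon n_1=4+1/\varepsilon$, $\varepsilon n_2=n_1+2$ and $n_3=2n_2$. Let $\rho_{-1}=\kappa$ and $\rho_j=\rho_{j-1}^{n_3}$. Take $N=2n_3^{n+1}$, so that $\sqrt\eta\le\rho_j$ for all $j\le n$.

Let $E_j$ consist of those $s\in E$ with $s\le1-\kappa^{2/\varepsilon}$ for which $j$ is the least index with $\operatorname{dist}(y(s),X_w^j)\le\rho_j$. Fix $j$ and put

$$\rho=\rho_{j-1},\qquad h_0=\rho^{2/\varepsilon},\qquad h_+=\rho^{n_1},\qquad h_-=\rho^{n_2}.$$

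Note that $\rho_j=h_-^2$.

**Step 3: $E_j$ is sparse.** We claim that no interval of length $h_+$ contains points $s_0<\dots<s_M$ of $E_j$ with all gaps at least $h_-$.

Suppose that one does. Let $z_i\in X_w^j$ be nearest to $y(s_i)$, and put $P=P_{z_0}$. Then $z_0\notin X_w^{j-1}$ and $\mathrm d(z_0)\ge\rho/2$. All the points $z_i$ and $y(s_i)$ lie within $Ch_+^\varepsilon$ of $z_0$.

Take the pair of times given by Lemma B.2. Let $h\in[h_-,h_+]$ and $\Delta y=(\Delta x,\Delta F)$ be the increments between them, and let $\nu=(\Delta x,h)$. With $\vartheta=Ch_+^\varepsilon/\rho=C\rho^{3+1/\varepsilon}$, Lemmas B.2 and B.3 give

$$\|(I-P)\Delta y\|\le\vartheta(\|\Delta y\|+h),\qquad\|P\nu\|\le\vartheta\|\nu\|. \tag{C.1}$$

Now apply Lemma B.3 on $[s_0,s_0+h_0]$. The vector $\nu_0$ of this interval has $\|\nu_0\|\le5\sqrt{h_0}$ and $\|P\nu_0\|\le C\rho h_0\le h_0/2$. Splitting $\langle\Delta y,\nu_0\rangle$ along $P$ and $I-P$, and dividing by $h_0$, yields

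$$|\Delta F|\le\tfrac12\|\Delta y\|+5\rho^{-1/\varepsilon}\big(\|\Delta x\|+\vartheta\|\Delta y\|+\vartheta h\big).$$

Thus $\|\Delta y\|\le C\rho^{-1/\varepsilon}\|\nu\|$. By (C.1),

$$\|\Delta x\|^2+h\Delta F=\langle\Delta y,\nu\rangle\le C\rho^3\|\nu\|^2\le\kappa^2(\|\Delta x\|^2+h^2).$$

Completing the square in $\Delta x$, we find

$$\Delta\psi\le h\Big(\frac{\kappa^2}{1-\kappa^2}+\kappa^2-\frac\kappa2\Big)<0.$$

This contradicts the definition of $E$ and proves the claim.

**Step 4: Conclusion.** By Step 3, $E_j$ is covered by $2M/h_+$ intervals of length $2h_-$. So $\psi(E_j)$ has measure at most $Ch_-^\varepsilon/h_+\le C\kappa^2$. The same bound holds for the image of $E\cap[1-\kappa^{2/\varepsilon},1]$. Hence $\kappa/2\le C\kappa^2$, which is false for small $\kappa$. ∎

# D Stability analysis of (TSGD)

**Proposition D.1.** *Let $0<\chi<p-q$. There is $\varepsilon\in(0,1/2]$ such that, almost surely, the following holds for all large $T$. The block $x_T,\dots,x_{2T}$ is $\eta$-admissible with $\eta(\tau/\beta_{\min})^\varepsilon\le T^{-\chi}$, and*

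$$f(x_t)\le f(x_T)+CT^{-\chi}\qquad\text{for all }t\ge T. \tag{D.1}$$

*In particular, $f(x_t)$ converges.*

*Proof.* Choose $\chi'$ and $\varepsilon$ with $\chi+3\varepsilon<\chi'<p-q$. Write $V_t=V(x_t)$ and $R_t=R(x_t)$. By (2), $\beta_tR_t^m\le Ct^{q-p}$.

*Noise.* Let $a_u=\beta_uV_u$ and $Y_u=\beta_uZ_u/\sqrt{a_u}$. For $u\ge T$ we have $\mathbb E[\|Y_u\|^k\mid\mathcal F_u]\le C_kT^{-(p-q)k/2}$.

Fix $s\in[T,2T]$ and an integer $0\le j\le T$. The weights

$$w_u=\frac{a_u}{2^ja_s}\mathbf 1\{a_s+\dots+a_u\le2^ja_s\},\qquad u\ge s,$$

are predictable and sum to at most 1. By the Burkholder–Davis–Gundy and Jensen inequalities,

$$\mathbb E\max_{t\le2T}\Big\|\sum_{u=s}^{t-1}\sqrt{w_u}\,Y_u\Big\|^k\le C_k\,\mathbb E\sum_uw_u\|Y_u\|^k\le C_kT^{-(p-q)k/2}.$$

Take $k$ large, and apply Markov's inequality, a union bound over $(s,j)$, and the Borel–Cantelli lemma. Almost surely, for large $T$ and $T\le s<t\le2T$,

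$$\Big\|\sum_{u=s}^{t-1}\beta_uZ_u\Big\|^2\le T^{-\chi'}\sum_{u=s}^{t-1}a_u\qquad\text{whenever }\sum_{u=s}^{t-1}a_u\le2^Ta_s. \tag{D.2}$$

*Single steps.* Let $\Delta_t=x_{t+1}-x_t$ and $B_t^2=t^{-\chi'-p}V_t/(1+t^{-q}R_t^m)$, so that $B_t^2\asymp t^{-\chi'}a_t$. By (D.2) and Assumption 2, eventually $\beta_t\|\hat g_t\|\le C_0B_t$. Also $B_t\le Ct^{-\chi'}\sqrt{V_t}\,R_t^{-m/2}$.

The gradient of $\sqrt V$ is at most $CR^{m/2}$ almost everywhere, so $V\le CR^{m+2}$. Hence, at a late time, the bound $\|\Delta_t\|\le3C_0B_t$ implies

$$\|\Delta_t\|\le Ct^{-\chi'}R_t,\qquad|V_{t+1}-V_t|\le Ct^{-\chi'}V_t,\qquad|R_{t+1}^{1+m/2}-R_t^{1+m/2}|\le C\sqrt{V_t}. \tag{D.3}$$

Then $B_{t+1}/B_t=1+o(1)$, and the recursion gives $\|\Delta_{t+1}\|\le3C_0B_{t+1}$. So the bound persists once it holds.

If it failed at all late times, we would have $\|\Delta_t\|\le\frac{3\mu}{2+\mu}\|\Delta_{t-1}\|$. The steps would then decay geometrically and $x_t$ would be bounded, while $B_t$ would decay only polynomially, a contradiction. So the bound and (D.3) hold eventually.

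*Blocks.* Summing the recursion gives

$$x_t-x_s+\sum_{u=s}^{t-1}\beta_ug_u=-\sum_{u=s}^{t-1}\beta_uZ_u-\frac\mu{1-\mu}(\Delta_{t-1}-\Delta_{s-1}).$$

Consider a sub-block of $[T,2T]$ on which $\bar V/Q\le V\le\bar V$, with $Q$ fixed. On it, $R^{1+m/2}\ge\sqrt{\bar V/(CQ)}$. By (D.3), the values of $R^m$ differ by a factor of at most $C_QT^2$, so $\tau/\beta_{\min}\le C_QT^3$. Thus (D.2) applies for large $T$, and the sub-block is $CT^{-\chi'}\bar V$-admissible. By Theorem 2, $V$ increases across it by at most $C_QT^{3\varepsilon-\chi'}\bar V$.

If $V_t$ were unbounded, (D.3) would give arbitrarily late intervals $[s,t]$ with $V_t\ge2V_s$ and $V_s\le V_u\le3V_s$ throughout. Splitting such an interval dyadically gives $V_t-V_s\le Cs^{-\chi}V_s$, a contradiction.

So $V_t$ is bounded. Since $V\ge1$, the preceding estimates apply to every late block. Summing over dyadic blocks gives (D.1), which implies $\limsup f(x_t)\le\liminf f(x_t)$. ∎

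# E Convergence analysis of (TSGD)

Fix $1-p<b<\chi<p-q$, which is possible because $p>(1+q)/2$. Take $\varepsilon$ from Proposition D.1 and $N$ from Theorem 2. We fix a sample path on which the proposition holds. Constants may depend on this path, and all statements concern sufficiently late times.

**E.1. Legs.** Choose a rational $a>0$ with $(N+5)a\le\chi-b$ and $3a\le b+p-1$. Put

$$c_t=f(x_t)-f_\infty,\qquad\bar c_t=\max\{c_t,t^{-b}\},\qquad\phi_t=-\log\bar c_t,\qquad\kappa_t=t^{-a},\qquad\theta(x)=x/R(x).$$

Then $\phi_t\to\infty$ and $\kappa_t\le\bar c_t^{\,a}$. Proposition D.1 and Theorem 2 give

$$c_u\ge-\kappa_t^4\bar c_t\quad\text{and}\quad\bar c_u\le(1+\kappa_t^4)\bar c_t\qquad(u\ge t), \tag{E.1}$$

$$(1-\kappa_t)\frac{\|x_u-x_t\|^2}{\tau_u-\tau_t}\le c_t-c_u+\kappa_t^4\bar c_t\qquad(t<u\le2t). \tag{E.2}$$

We cut the trajectory into consecutive legs $[t,t']$. If $c_t\le t^{-b}$, let $t'=2t$. Otherwise, let $t'$ be the first $u>t$ such that

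$$u=2t,\qquad\text{or}\qquad c_u\le(1-\kappa_t)c_t,\qquad\text{or}\qquad\tau_u-\tau_t\ge\kappa_t^2R_t^2/c_t.$$

On a leg, $R,\theta,\bar c,\kappa$ denote initial values and $\Delta$ denotes increments. Its normalized duration and velocity are

$$\sigma=\bar c\,\Delta\tau/R^2,\qquad v=\Delta x/(R\sigma).$$

Every leg satisfies

$$\sigma\le2\kappa^2,\qquad\max_{t\le u\le t'}\|x_u-x_t\|\le C\kappa^{3/2}R. \tag{E.3}$$

If $c_t\le t^{-b}$, this follows from (E.1), (E.2) and $\bar c\,\Delta\tau\le Ct^{1-p-b}\le C\kappa^3$. Otherwise it follows from (E.2) and the stopping rule, since one step changes $\sigma$ and $c_u/c_t$ by at most $\kappa^4$.

Taylor expansion now gives

$$\Delta\log R=\langle\theta,v\rangle\sigma+O(\|v\|^2\sigma^2),\qquad\Delta\theta=(v-\langle\theta,v\rangle\theta)\sigma+O(\|v\|^2\sigma^2). \tag{E.4}$$

Both increments have norm at most $2\|v\|\sigma$.

Call a leg *exceptional* if $t'=2t$ or $c_{t'}\le(t')^{-b}$. In the second case the next leg doubles the time, so only boundedly many exceptional legs start in each dyadic block. Any other leg is *fast* if $\sigma<\kappa^2$, and *slow* otherwise. A fast leg has $\Delta\phi\ge\kappa$. By (E.2), a slow leg has

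$$\Delta\phi\ge\big((1-\kappa)\|v\|^2-\kappa^2\big)\sigma. \tag{E.5}$$

**E.2. The geometry of average velocities.** Consider a triple $(x,c,v)$ with $0<c\le1$. Say that a window $w=(0,f_\infty,\Lambda,\delta)$ *fits* it if $\Lambda/R(x)$ and $\delta/c$ lie in $[1/2,2]$. In that case, put

$$y=\Big(\frac x\Lambda,\frac c\delta\Big),\qquad\nu=\Big(\frac{\Lambda c}{R(x)\delta}\,v,\ 1\Big).$$

Let $\mathcal G$ be the set of triples such that, for every fitting window and every $z\in X_w$,

$$\|P_z\nu\|\le C_1\frac{\|y-z\|+c^a}{\mathrm d(z)}\|\nu\|. \tag{E.6}$$

This set is semialgebraic.

For $C_1$ large enough, $\mathcal G$ contains the triple $(x_t,c_t,v)$ of every slow leg. Indeed, in a fitting window the leg is $2\kappa^4$-admissible and has duration $h\asymp\kappa^2$. By Theorem 2 and (B.2), it satisfies the hypotheses of Lemma B.3 with $\omega=C\kappa$. Dividing the conclusion of that lemma by $h$ gives (E.6).

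**Lemma E.1** (Asymptotic chain rule). *Let $w_k$ be windows as above with $\delta_k\to0$, and let $I$ be an open interval. For each $u\in I$ and all large $k$, let a triple of $\mathcal G$ be fitted by $w_k$, with $y_k(u)\to y(u)$ and $\nu_k(u)\to\nu(u)$. If $y$ is $C^1$ and $\nu$ is continuous, then $\langle\nu,y'\rangle=0$ on $I$.*

*Proof.* Suppose not. After shrinking $I$, the curve $y$ is injective, and all its secants make an angle bounded away from zero with all the hyperplanes $\nu(u)^\perp$.

Along a subsequence, each $X_{w_k}^j$ has a Hausdorff limit $Y^j$, possibly empty. Let $j$ be least with $y(I)\subset Y^j$, and choose $u_0$ with $y(u_0)\notin Y^{j-1}$. Take $z_k\in X_{w_k}^j$ tending to $y(u_0)$. Then $\mathrm d(z_k)$ is bounded below, and we may assume that $T_{z_k}\to T$. By (E.6), $T\subset\nu(u_0)^\perp$.

Take $M+1$ distinct points of $y(I)$ within distance $r$ of $y(u_0)$, and approximate them in $X_{w_k}^j$. In the limit, Lemma B.2 gives a secant at angle $O(r)$ from $T$. For small $r$, this is a contradiction. ∎

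**Lemma E.2.** *There is a finite set $\mathcal S$ of positive rationals such that the following holds with $\bar\ell=\max(\mathcal S\cup\{1\})$ and $\bar v=12\bar\ell$. There are $a_1>0$ and compact semialgebraic sets*

$$\mathcal L_\ell\subset\{(\theta,v,A):\|\theta\|=1,\ \langle\theta,v\rangle=\ell,\ A>0\},\qquad\ell\in\mathcal S,$$

*such that, for $(x,c,v)\in\mathcal G$ with $c$ small:*

1. *If $\|v\|\le\bar v$, then $(\theta(x),v,cR(x)^\ell)$ is within $c^{a_1}$ of $\mathcal L_\ell$ for some $\ell\in\mathcal S$.*
2. *If $cR(x)^{2\bar\ell}\le1$, then $\|v\|\ge c^{-a_1}$.*

*Moreover:*

3. *For each $\ell\in\mathcal S$ and $A_*>0$, there is $\varsigma\in(0,1)$ such that $|A-A_*|^\varsigma\le C\|v-\ell\theta\|$ at all points of $\mathcal L_\ell$ with $A$ near $A_*$.*

*Proof.* Consider a semialgebraic arc in $\mathcal G$ along which $c\to0$ and $v$ is bounded, and parametrize it by $c$. Then $\theta\to\theta_*$, $v\to v_*$ and $R\sim R_*c^{-\alpha}$, with $\alpha\ge0$ rational.

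Take $\delta_k\to0$, and let $\Lambda_k$ be the value of $R$ at $c=\delta_k$. Apply Lemma E.1 to the points $c=u\delta_k$, for $u$ near 1. The limits are

$$y(u)=(u^{-\alpha}\theta_*,u),\qquad\nu(u)=(u^{1+\alpha}v_*,1),$$

so $\alpha\langle\theta_*,v_*\rangle=1$. Hence $R\to\infty$, the number $\ell=\langle\theta_*,v_*\rangle$ is a positive rational, and $cR^\ell$ has a limit in $(0,\infty)$.

Let $\mathcal S$ be the set of limits of $\langle\theta,v\rangle$ along sequences in $\mathcal G$ with $c\to0$ and $v$ bounded. It is semialgebraic. By curve selection in the coordinates $(\theta,c,v)$, it consists of positive rationals. It is therefore finite.

Along such a sequence with $\langle\theta,v\rangle\to\ell$, the quantity $cR^\ell$ stays away from $0$ and $\infty$. Otherwise, curve selection with the extra coordinate $cR^\ell/(1+cR^\ell)$ would give an arc that contradicts the above.

Let $\mathcal L_\ell$ be the set of limits of $(\theta,v,cR^\ell)$ along those sequences that also satisfy $\|v\|\le\bar v$. It is compact, by a diagonal argument. As $c\to0$, the supremum of the distance in (1) tends to $0$, and the infimum of $\|v\|$ in (2) tends to $\infty$. Both are semialgebraic functions of $c$, so they do so at a power rate. This proves (1) and (2).

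For (3), treat each side of $A_*$ separately. If $\mathcal L_\ell$ has points with $A$ arbitrarily close to $A_*$ on that side, choose semialgebraically a minimizer $(\theta(A),v(A))$ of $\|v-\ell\theta\|$ for each $A$ close enough. This arc is $C^1$, and its Puiseux expansion gives $\|\theta'(A)\|\le C|A-A_*|^{-\varsigma}$ for some $\varsigma\in(0,1)$.

By curve selection, each point of this arc is a limit of triples in $\mathcal G$ with $R=k$, as $k\to\infty$. Apply Lemma E.1 with $\Lambda_k=k$ and $\delta_k=A_*k^{-\ell}$. The limits are $y=(\theta,A/A_*)$ and $\nu=(Av/A_*,1)$, so $\langle v,\theta'\rangle=-1/A$. Since $\theta'\perp\theta$, we get $\|v-\ell\theta\|\,\|\theta'\|\ge1/A$, which proves (3). ∎

**E.3. Proof of Theorem 1.** We may assume that $a_1\le a/2$. Call a slow leg *gentle* if $\|v\|\le\bar v$, and give it the type $\ell$ from Lemma E.2(1). Call the remaining slow legs and all fast legs *steep*.

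By Lemma E.2(1), $\|v\|$ is bounded below on slow legs. So (E.5) gives

$$\|v\|^2\sigma\le2\Delta\phi\qquad\text{on slow legs}. \tag{E.7}$$

Together with (E.3) and (E.4), this shows that $\sigma+\|v\|\sigma\le C\Delta\phi$ on all non-exceptional legs, and that

$$|\Delta\log R|\le\frac{\Delta\phi}{3\bar\ell}\qquad\text{on steep legs}. \tag{E.8}$$

Index the legs by $k$. Call a nonnegative sequence $(e_k)$ *negligible* if $\sum_{j\ge k}e_j\le C\bar c_k^{\,\alpha}$ for some $\alpha>0$. We use two such sequences.

- The sequence $\kappa$, restricted to exceptional legs, is negligible because there are boundedly many such legs per dyadic block.
- For any $\alpha>0$, the sequence $\bar c^{\,\alpha}\Delta\phi$, restricted to the other legs, is negligible. Indeed, $0<\Delta\phi\le1$ on these legs, so each term is at most $C(\bar c_k^{\,\alpha}-\bar c_{k+1}^{\,\alpha})$. The sum telescopes, up to increases on exceptional legs that are controlled by (E.1).

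**Case 1: finitely many gentle legs.** Summing (E.8) gives $\log R\le C+\phi/(3\bar\ell)$, so eventually $\bar cR^{2\bar\ell}\le1$. We then have

$$\sigma+\|v\|\sigma\le C\bar c^{\,a_1}\Delta\phi$$

on all non-exceptional legs. On slow legs this follows from Lemma E.2(2) and (E.7), and on fast legs from (E.3).

Hence $\sigma+\|v\|\sigma$ is negligible. By (E.3) and (E.4), $R_t$ is bounded and $x_t$ converges to a point $x_\infty$, with $\|x_t-x_\infty\|\le C\bar c_k^{\,\alpha}$ on leg $k$.

The legs that meet $[t/2,t]$ have total duration at least $t^{1-p}/C$. By (E.1), they start with $\bar c\ge\bar c_t/2$. Their values of $\sigma$ sum to $o(1)$, so $\bar c_t=o(t^{p-1})$. This gives both rates in (a).

Finally, the admissibility error on $[T,2T]$ is at most $CT^{(1-p-\chi)/2}$, which is summable over dyadic $T$. So the partial sums of $\beta_tg_t$ are bounded, while $\tau_t\to\infty$. The weighted averages of $g_t$ thus tend to $0$. Since $\operatorname{dist}(g_t,D(x_\infty))\to0$ and $D(x_\infty)$ is closed and convex, we get $0\in D(x_\infty)$.

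**Case 2: infinitely many gentle legs.** Let $\ell$ be a type that occurs infinitely often, and put

$$G=\phi-\ell\log R=-\log(\bar cR^\ell).$$

*The control function converges.* On a gentle leg of type $\ell$, let $\omega=\|v-\ell\theta\|$. Lemma E.2(1) gives $\langle\theta,v\rangle=\ell+O(\bar c^{\,a_1})$ and $\|v\|^2=\ell^2+\omega^2+O(\bar c^{\,a_1})$. By (E.4) and (E.5),

$$\Delta G\ge(\omega^2-C\bar c^{\,a_1})\sigma,\qquad\|\Delta\theta\|\le(\omega+C\bar c^{\,a_1})\sigma,\qquad|\Delta\log R-\ell\sigma|\le C\bar c^{\,a_1}\sigma. \tag{E.9}$$

By compactness of $\mathcal L_\ell$, these legs start in a fixed band $|G|\le C_2$. No late gentle leg of another type $\ell'$ starts in the wider band $|G|\le C_2+3$, because $\bar cR^\ell\asymp\bar cR^{\ell'}\asymp1$ is impossible as $\bar c\to0$.

So every late leg that starts in the wider band satisfies

$$\Delta G\ge\pi_k-e_k,\qquad\pi_k=\begin{cases}\omega^2\sigma&\text{if gentle,}\\ \Delta\phi/2&\text{if steep,}\\0&\text{if exceptional,}\end{cases} \tag{E.10}$$

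with $(e_k)$ negligible. Also $\Delta G\ge-o(1)$ on all legs.

Start from a late gentle leg of type $\ell$, after which $\sum e_k<1$ and $\Delta G\ge-1$. Then $G$ cannot leave the wider band from below. If it left from above, it could never return to $|G|\le C_2$, whereas it returns infinitely often. Thus it stays in the wider band.

By (E.10), $\sum\pi_k<\infty$ and $G$ converges to a finite limit $G_\infty$. With $A=e^{-G_\infty}$, (E.1) and (E.3) give $\bar c_tR_t^\ell\to A$ along all times. In particular, $R_t\to\infty$.

*The direction converges.* The increments $\|\Delta\theta\|$ are summable over exceptional legs by (E.3), and over steep legs because $\sum\pi_k<\infty$. By (E.9), it remains to sum $\omega\sigma$ over gentle legs. Let

$$H_k=G_\infty-G_k+\sum_{j\ge k}e_j.$$

Then $H_k-H_{k+1}\ge\pi_k$ and $H_k\downarrow0$. By Lemma E.2(1) and (3), there is $\alpha>0$ such that $H_k^\varsigma\le C(\omega+\bar c^{\,\alpha})$ on gentle legs.

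Legs with $\omega<\bar c^{\,\alpha}$ contribute a negligible sequence. On the others,

$$\omega\sigma=\frac{\pi_k}\omega\le C\,\frac{H_k-H_{k+1}}{H_k^\varsigma}\le C\big(H_k^{1-\varsigma}-H_{k+1}^{1-\varsigma}\big),$$

which is summable. Together with (E.3), this shows that $\theta(x_t)$ converges, and hence so does $x_t/\|x_t\|$.

*The escape law.* The same estimates show that $e_k'=|\Delta\log R-\ell\sigma|$ is summable. Since $R^{\ell+2}\sigma=\bar cR^\ell\Delta\tau$, we obtain

$$\Delta(R^{\ell+2})=\big(\ell(\ell+2)A+o(1)\big)\Delta\tau+O(R^{\ell+2}e_k').$$

We have $R_j\le CR_k$ for $j\le k$, and $R_k\to\infty$. So the error terms up to leg $k$ sum to $o(R_k^{\ell+2})$. This proves the second relation in (3) at the ends of legs. It extends to all times by (E.3) and the monotonicity of $\tau_t$.

It follows that $\bar c_t\asymp R_t^2/\tau_t$. This is much larger than $t^{-b}$, because $b>1-p$. Hence $\bar c_t=c_t$ eventually, which proves the first relation in (3).

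Finally, let $p<1$ and $m'=m/(\ell+2)$. By (2) and (3),

$$\tau_{t+1}-\tau_t\asymp\frac{t^{-p}}{1+t^{-q}\tau_t^{m'}}.$$

Dropping either term of the denominator gives $\tau_t\le Ct^{1-p}$ and $\tau_t^{1+m'}\le Ct^{1-p+q}$. Summing over $[t/2,t]$ gives $\tau_t+t^{-q}\tau_t^{1+m'}\ge t^{1-p}/C$. Hence $\tau_t\asymp\min\{t^{1-p},t^{(1-p+q)/(1+m')}\}$, which yields the exponent in (b). ∎

# F Untamed SGD on ReLU networks

*Proof of Corollary 1.* Write $x=(W_i,b_i)_{i\le L}$ and $\|x\|_*^2=\sum_i(\|W_i\|^2+i\|b_i\|^2)$. Let $h$ and $y$ collect the outputs and targets of a minibatch, normalized so that $\hat g=J^\top(h-y)$, where $J$ is the backpropagation Jacobian. Then $\|J\|\le CR^{L-1}$, so Assumption 2 holds with $m=2L-2$.

By induction on the layers, the derivative of the $i$-th preactivation in the direction $(W_j,jb_j)_j$ is $i$ times that preactivation. This holds for any convention for $\mathrm{ReLU}'(0)$. With $\gamma_t=\gamma t^{-p}$, we obtain

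$$\begin{aligned}\|x_{t+1}\|_*^2&\le\|x_t\|_*^2-2L\gamma_t\langle h,h-y\rangle+C\gamma_t^2R_t^m\|h-y\|^2\\&\le\|x_t\|_*^2+L\gamma_t\|y\|^2-\gamma_t\big(L-C\gamma_tR_t^m\big)\|h-y\|^2.\end{aligned}$$

Since $p>L/(L+1)$, we can choose $q$ with $(1-p)(L-1)<q<2p-1$. Let $\gamma\le1$. As long as the factor $L-C\gamma_uR_u^m$ has been nonnegative for all $u<t$, we have

$$R_t^2\le C+C\sum_{u<t}u^{-p},\qquad\text{and hence}\qquad R_t^m\le Ct^q,$$

with constants independent of $\gamma$. Because $q<p$, the factor is then nonnegative at time $t$ as well, provided that $\gamma$ is small.

By induction, $R_t^m\le Ct^q$ for all $t$. So $\beta_t=\gamma_t$ satisfies (2), and Theorem 1 applies. For $p<1$, the exponent follows from (3) and $\tau_t\asymp t^{1-p}$. ∎
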